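# The Logarithmic Delay–Power Tradeoff of Multi-Hop Links with Multiple Fading States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Bernoulli traffic crossing a fixed number of buffered wireless hops with fixed modulation and finite-state fading, independent over hops and slots. For all but finitely many arrival rates $\alpha$, the least end-to-end delay at an average power $\varepsilon$ above the minimum is $(\Gamma/\alpha+o(1))\ln(1/\varepsilon)$ as $\varepsilon\to0$. Here $\Gamma$ is the length of a longest path in an explicit weighted graph on the hops. Rules that compare only adjacent buffers come arbitrarily close to this constant. The error term is $O(1)$ if the longest path is unique and every hop has states both better and worse than its marginal state. Ordering the hops to minimize $\Gamma$ is easy with two fading states and NP-hard with three. The formula comes from a characterization of all achievable backlog coefficients, which also covers batch arrivals, adaptive modulation and interference when the static dual problem has a unique solution.

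## I. Introduction

A transmitter saves power by holding packets until its channel is good, and pays for this in delay. For strictly convex power functions, Berry and Gallager [1] showed that operating within $\varepsilon$ of the minimum power requires delay $\Omega(\varepsilon^{-1/2})$. Liu, Chen and Letaief [2] studied one link with fixed modulation and $M$ fading states. They found that the optimal scheduler is a staircase of queue thresholds. This was extended to bursty traffic in [3].

With finitely many states and rates, the delay typically grows only logarithmically. Neely [4] achieved delay $O(\log(1/\varepsilon))$ on downlinks. Vineeth and Mukherji [5] proved lower bounds of this order for a single link under monotone policies. For general networks with a locally polyhedral dual function, Huang and Neely [6] achieved $O(\log^2(1/\varepsilon))$ while dropping a small fraction of the packets. These results concern the order of growth. Work on controlled tandem queues, such as [7], describes the shape of optimal policies.

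In this paper, we ask what happens when the links of [2] are placed in series. The balance equations of [2] imply that the optimal staircase turns Bernoulli input into Bernoulli output, as in the discrete-time Burke theorem [8]. Each relay therefore faces the problem of [2] again and can run its own staircase. Is this optimal, and if not, what is the optimum?

We determine the leading constant over all causal schedulers, for all but finitely many arrival rates. Hop $\ell$ enters through two numbers $x_\ell$ and $y_\ell$, which measure how far it can slow down and speed up without wasting power. The arrival stream has $y_0=0$. The mean total backlog per unit of $\ln(1/\varepsilon)$ is $\sum_\ell 1/x_\ell$ under hop-by-hop scheduling, whereas the optimum is

$$
\Gamma=\max_{0=i_0<i_1<\dots<i_k=L}\ \sum_{r=1}^{k}\frac1{y_{i_{r-1}}+x_{i_r}}. \tag{1}
$$

To our knowledge, this constant has not previously been determined for a multi-hop fading link.

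The closest work in method concerns other objectives. Venkataramanan and Lin [9] obtained optimal overflow exponents by minimizing Lyapunov drift. Banerjee, Kanoria and Qian [10] obtained the optimal exponent of lost demand in a closed network by comparing scaled queue lengths. We borrow both ideas, together with the exponential Lyapunov functions of [4] and the dual condition of [6]. Our contributions are the exact backlog region under a power constraint, its reduction to (1), the bounded error term, and the results on hop order.

Section II gives the model and Section III formulates the problem. Section IV contains the main results and proofs. Section V evaluates examples, and Section VI concludes.

## II. System Model

### A. System Description

Time is slotted. Packets cross hops $1,\dots,L$, and each hop is preceded by an unlimited buffer that is initially empty. In slot $t$, $v_0[t]=a[t]$ packets arrive and hop $\ell$ sends $v_\ell[t]$ packets. The backlogs obey

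$$
q_\ell[t]=q_\ell[t-1]+v_{\ell-1}[t]-v_\ell[t]\ge0 .
$$

As in [2], a packet may leave a buffer in the slot in which it enters.

**Basic model.** Arrivals are Bernoulli with mean $\alpha\in(0,1)$, and $v_\ell\in\{0,1\}$. The channel state $h_\ell$ of hop $\ell$ equals $m$ with probability $\eta_{\ell,m}>0$. A transmission in that state costs $P_{\ell,m}$, where $P_{\ell,1}<\dots<P_{\ell,M_\ell}$. Arrivals and channels are independent of each other and over time. We assume that $\alpha$ is not one of the partial sums $\eta_{\ell,1}+\dots+\eta_{\ell,m}$.

Each hop then has a *marginal state* $m_\ell$, defined by

$$
F_\ell^-:=\Pr\{h_\ell<m_\ell\}<\alpha<\Pr\{h_\ell\le m_\ell\}=:F_\ell^+ .
$$

With $\operatorname{logit}s=\ln\frac{s}{1-s}$, put

$$
x_\ell=\operatorname{logit}\alpha-\operatorname{logit}F_\ell^-,\qquad y_\ell=\operatorname{logit}F^+_\ell-\operatorname{logit}\alpha .
$$

These numbers lie in $(0,\infty]$. In the notation of [2] they are $\ln\chi(m_\ell-1)$ and $-\ln\chi(m_\ell)$. We set $F_0^+=\alpha$, $y_0=0$ and $1/\infty=0$.

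**General model.** An i.i.d. state $\omega[t]$ takes finitely many values. It determines an integer batch $a\ge 0$ with mean $\alpha>0$, a finite nonempty action set $\mathcal V(\omega)\subset\mathbb Z_+^L$, and the total power $P(\omega,v)$. Each action set is closed under decreasing coordinates. We assume that the dual function

$$
\Lambda(\mu)=\mathbb E\min_{v\in\mathcal V(\omega)}\{P(\omega,v)-\mu\cdot(v-a\mathbf 1)\} \tag{2}
$$

has a unique maximizer $\mu^*\in\mathbb R^L$.

The basic model is a special case. There $\Lambda(\mu)=\sum_\ell[\alpha\mu_\ell-\mathbb E(\mu_\ell-P_{\ell,h_\ell})^+]$, so $\mu_\ell^*=P_{\ell,m_\ell}$.

### B. Causal Scheduling

A scheduler chooses $v[t]$ from the whole history up to and including $\omega[t]$, possibly at random. It need not be stationary or monotone.

Call an action *free* if it attains the minimum in (2) at $\mu^*$. In the basic model, the free actions are those with

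$$
b_\ell^-:=1\{h_\ell<m_\ell\}\le v_\ell\le 1\{h_\ell\le m_\ell\}=:b_\ell^+\quad\text{for all }\ell .
$$

We also write $b_0^+=a$.

## III. Problem Formulation

### A. Queueing Delay and Power Consumption

Write $\langle X\rangle=\limsup_n n^{-1}\sum_{t\le n}\mathbb EX[t]$. Let $\bar q_\ell=\langle q_\ell\rangle$ and $\bar P=\langle P\rangle$. Following Little's law, the end-to-end delay is $\bar D=\alpha^{-1}\sum_\ell\bar q_\ell$. We consider only schedulers with $\bar D<\infty$.

Put $P_{\min}=\Lambda(\mu^*)$. Lemma 1 and Theorem 3 show that this is the infimum of $\bar P$. Our problem is to find

$$
D^*(\varepsilon)=\inf\{\bar D:\ \bar P\le P_{\min}+\varepsilon\}
$$

as $\varepsilon\to0$. A vector $K\in\mathbb R_+^L$ is *achievable* if there are schedulers with $\bar P\le P_{\min}+\varepsilon$ and $\bar q_\ell\le(K_\ell+o(1))\ln(1/\varepsilon)$ for every $\ell$.

For $f\in\mathbb R^L$, set $f_0=f_{L+1}=0$ and $p_\ell=f_\ell-f_{\ell+1}$. Define

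$$
Y_f=\min_{v\text{ free}}\sum_{\ell=1}^Lf_\ell(v_\ell-v_{\ell-1})=\min_{v\text{ free}}\sum_{\ell=0}^Lp_\ell v_\ell,\qquad \Phi(f)=\mathbb Ee^{Y_f}. \tag{3}
$$

The function $\Phi$ is Lipschitz on bounded sets. Below, $c$ and $C$ are positive constants that may change from line to line. They never depend on $\varepsilon$, or on the parameters $T$ and $\beta$ introduced later. Constants written $A$ may also depend on $\beta$.

**Lemma 1.** *In the general model:*

*(a) If $\nu[t]$ is the indicator that $v[t]$ is not free, then $c\langle\nu\rangle\le\bar P-P_{\min}\le C\langle\nu\rangle$.*

*(b) The set $\mathcal O=\{\Phi<1\}\cup\{0\}$ is open. If $f\neq0$ and $\Phi(f)\le1$, then $\Phi(\gamma f)<1$ for $0<\gamma<1$.*

*Proof.* (a) Bounded increments give $q_\ell[n]^2\le C\sum_{t\le n}q_\ell[t]$, so $\mathbb Eq_\ell[n]=o(n)$. Hence the time average of $\mathbb E(v-a\mathbf 1)$ tends to zero. It follows that $\bar P-P_{\min}$ is the average amount by which the chosen action exceeds the minimum in (2) at $\mu^*$. This amount is zero for free actions and takes finitely many positive values otherwise.

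(b) The derivative of $\Lambda$ at $\mu^*$ in the direction $-(p_1,\dots,p_L)$ is $\mathbb EY_f$. Since $\Lambda$ is piecewise linear with a unique maximizer, $\mathbb EY_f\le-c|f|$. Together with $|Y_f|\le C|f|$, this gives $\Phi<1$ on a punctured ball about $0$. Finally, $\Phi(\gamma f)=\mathbb Ee^{\gamma Y_f}$ is strictly convex in $\gamma\ge 0$ and equals $1$ at $\gamma=0$. ∎

### B. A Drift Inequality

We describe the buffers by their deficits $d\in\mathbb R^L$ below a target. In each slot, $d_\ell$ increases by $v_\ell-v_{\ell-1}$.

Let $\mathcal G\subset\mathbb R^L$ be a finite set with $0$ in the interior of its convex hull. For fixed weights $w_g>0$ and $0<\beta\le1$, put

$$
V(d)=\beta^{-1}\ln\sum_{g\in\mathcal G}w_ge^{\beta g\cdot d}.
$$

The *greedy action* is a free action that attains (3) for $f=\nabla V(d)$, with ties broken in a fixed way.

**Lemma 2.** *We have $\nabla V\in\operatorname{conv}\mathcal G$ and $|V(d)-\max_g g\cdot d|\le A$. There is $c_0>0$, independent of $\beta$, such that $|\nabla V|\ge c_0$ outside some ball $\mathcal B$ that may depend on $\beta$. If $d'$ is the state after a greedy action, then for $0<\gamma\le2$,*

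$$
\mathbb E[e^{\gamma V(d')}\mid d]\le e^{\gamma V(d)+C\beta}\,\Phi(\gamma\nabla V(d)). \tag{4}
$$

*Proof.* The gradient is the mean of $g$ under probabilities proportional to $w_ge^{\beta g\cdot d}$. The Hessian is $\beta$ times the corresponding covariance. Thus $V(d')\le V(d)+Y_{\nabla V(d)}+C\beta$, which gives (4). The comparison with the maximum is immediate. By convexity, $\nabla V(d)\cdot d\ge V(d)-V(0)\ge c|d|-A$, which gives $c_0$. ∎

## IV. Analysis of Delay Optimal Scheduling

### A. The Region of Achievable Backlogs

**Theorem 3.** *In the general model, the set of achievable vectors is*

$$
\mathcal K=\{K\ge0:\ f\cdot K\ge1\text{ for every }f\ge0\text{ with }\Phi(f)>1\}.
$$

*Moreover, $\alpha D^*(\varepsilon)/\ln(1/\varepsilon)\to\min_{K\in\mathcal K}\sum_\ell K_\ell$.*

*Proof.* The set $\mathcal K$ is closed, and it is nonempty by Lemma 1(b).

*Converse.* Take $f\ge0$ with $\Phi(f)>1$, and let $\varphi[t]=e^{-f\cdot q[t]}\le1$. Under any scheduler,

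$$
\varphi[t]\ge\varphi[t-1]e^{Y_f[t]}-C\nu[t].
$$

Here $Y_f[t]$ is independent of $\varphi[t-1]$. Averaging and applying Lemma 1(a) gives $(\Phi(f)-1)\langle\varphi\rangle\le C\varepsilon$. By Jensen's inequality, $f\cdot\bar q\ge\ln(1/\varepsilon)-C$, with $C$ depending on $f$. Hence every finite limit point of $\bar q/\ln(1/\varepsilon)$ lies in $\mathcal K$. This proves both lower bounds.

*Achievability.* Let $K$ exceed a member of $\mathcal K$ strictly in every coordinate. Suppose $f\ge0$, $f\ne0$ and $f\cdot K\le1$. The definition of $\mathcal K$ gives $\Phi(\gamma f)\le1$ for some $\gamma>1$, so $\Phi(f)<1$. Thus $\mathcal O$ contains the simplex with vertices $0$ and $e_\ell/K_\ell$. Since $\mathcal O$ is open, for small $\rho>0$ it contains the convex hull of

$$
\mathcal G=\{e_\ell/K_\ell,\ -\rho e_\ell/K_\ell:\ 1\le\ell\le L\}.
$$

Give these vectors the weights $K_\ell$ and $K_\ell/\rho$, respectively.

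For large $T$, let $d=TK-q$ and $\sigma_\ell=d_\ell/K_\ell\le T$. The gradient $f=\nabla V(d)$ has coordinates

$$
f_\ell=\frac{e^{\beta\sigma_\ell}-e^{-\beta\rho\sigma_\ell}}{\sum_kK_k(e^{\beta\sigma_k}+\rho^{-1}e^{-\beta\rho\sigma_k})}. \tag{5}
$$

The scheduler computes the greedy action $v$ and sends $\min(v_\ell,q_\ell[t-1])$ packets on hop $\ell$.

If hop $\ell$ is truncated in this way, then $\sigma_\ell\ge T-C$. For $\ell<L$ this implies $\sigma_{\ell+1}\le\sigma_\ell+C$, so (5) gives $p_\ell\ge-C\beta$. For $\ell=L$ it gives $p_L\ge0$. Truncation therefore increases $\sum_\ell p_\ell v_\ell$ by at most $C\beta$, and (4) remains valid.

By compactness, $\Phi\le1-c$ on $\operatorname{conv}\mathcal G\cap\{|f|\ge c_0\}$. For small fixed $\beta$ we obtain

$$
\mathbb E[e^{V(d')}\mid d]\le(1-c)e^{V(d)}+A.
$$

Hence $\langle e^V\rangle\le A$ uniformly in $T$. A nonfree action requires truncation, and so requires $V\ge T-A$. Also $V\ge c|d|-A$. Consequently

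$$
\bar P-P_{\min}=O(e^{-T}),\qquad \bar q_\ell=TK_\ell+O(1). \tag{6}
$$

Take $T=\ln(1/\varepsilon)+O(1)$. A diagonal argument, with $K$ decreasing to the given member of $\mathcal K$, completes the proof. ∎

### B. Reduction to a Linear Program

The description of $\mathcal K$ involves infinitely many constraints, and $\Phi$ is not convex. In the basic model, one constraint for each run of consecutive buffers suffices.

For $0\le i<j\le L$, let $J=(i,j]=\{i+1,\dots,j\}$ be the buffers between hops $i$ and $j$. Put

$$
K(J)=\sum_{\ell\in J}K_\ell,\qquad\theta_J=y_i+x_j,\qquad Z_J=b_j^--b_i^+ .
$$

**Theorem 4.** *In the basic model, $K\ge 0$ is achievable if and only if*

$$
K(J)\ge1/\theta_J\quad\text{for every interval }J. \tag{7}
$$

*Hence $D^*(\varepsilon)=(\Gamma/\alpha+o(1))\ln(1/\varepsilon)$, with $\Gamma$ given by (1).*

*If $K$ exceeds a solution of (7) strictly in every coordinate, the following rule satisfies (6). A hop whose buffer is nonempty at the start of the slot transmits if $h_\ell<m_\ell$, or if $h_\ell=m_\ell$ and*

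$$
q_\ell/K_\ell>q_{\ell+1}/K_{\ell+1}.
$$

*Otherwise it is silent. For $\ell=L$, the right side is replaced by $T$.*

*Proof.* For $\theta>0$ we have $Y_{\theta1_J}=\theta Z_J$, and

$$
\mathbb Ee^{\theta Z_J}-1=(e^\theta-1)\left[F_j^-(1-F_i^+)-e^{-\theta}F_i^+(1-F_j^-)\right]. \tag{8}
$$

This has the sign of $\theta-\theta_J$. By Theorem 3, (7) is necessary.

For sufficiency, take $f\ge0$. Let $c_J$ be the measure of the set of levels $s>0$ at which $J$ is a maximal run of $\{\ell:f_\ell>s\}$. Then $f=\sum_Jc_J1_J$. If $c_{(i,j]}>0$, then $p_i<0<p_j$, so the minimizing action in (3) has $v_i=b_i^+$ and $v_j=b_j^-$. Therefore

$$
Y_f=\sum_Jc_JZ_J. \tag{9}
$$

Suppose that $K$ satisfies (7) and $f\cdot K\le1$. Then $s_f:=\sum_Jc_J/\theta_J\le\sum_Jc_JK(J)\le1$. When $\theta_J=\infty$, we have $Z_J\le0$. Convexity of the exponential and (8) give

$$
\Phi(f)\le1-s_f+\sum_{J:\,\theta_J<\infty}\frac{c_J}{\theta_J}\,\mathbb Ee^{\theta_JZ_J}=1 .
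$$

Thus $K\in\mathcal K$.

Adding (7) along a path in (1) gives $\sum_\ell K_\ell\ge\Gamma$. Equality is attained by $K_j=\Gamma_j-\Gamma_{j-1}$, where

$$
\Gamma_0=0,\qquad\Gamma_j=\max_{i<j}\{\Gamma_i+1/\theta_{(i,j]}\}. \tag{10}
$$

Finally, the numerator in (5) is an increasing function of $\sigma_\ell$ that vanishes at zero. So $p_\ell<0$ exactly when the stated comparison holds, and the rule is the scheduler of Theorem 3. ∎

*Remark.* The recursion (10) takes $O(L^2)$ operations. The rule is still a queue threshold for the marginal state, but the threshold now moves with the backlog of the next relay.

### C. The Optimal Delay up to a Bounded Error

**Theorem 5.** *In the basic model, $\alpha D^*(\varepsilon)\ge\Gamma\ln(1/\varepsilon)-O(1)$. If all $x_\ell$ and $y_\ell$ are finite and the maximizing path in (1) is unique, then*

$$
D^*(\varepsilon)=\frac\Gamma\alpha\ln\frac1\varepsilon+O(1).
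$$

*Proof of the lower bound.* Fix $J$ with $\theta=\theta_J<\infty$, and let $R=\sum_{\ell\in J}q_\ell$. A free action gives $R[t]\le R[t-1]-Z_J$. For an integer $k\ge0$, put $\varphi_k(r)=(e^{-\theta r}-e^{-\theta k})^+$. Then

$$
\varphi_k(R[t])\ge\varphi_k(R[t-1]-Z_J)-e^\theta\nu[t].
$$

Since $\mathbb Ee^{\theta Z_J}=1$, Jensen's inequality gives $\mathbb E\varphi_k(r-Z_J)\ge\varphi_k(r)$. At $r=k$ the difference is at least $ce^{-\theta k}$, because $\Pr\{Z_J=1\}>0$. Averaging yields $\langle1\{R=k\}\rangle\le C\varepsilon e^{\theta k}$. With $n=\lfloor\theta^{-1}\ln(1/\varepsilon)\rfloor$,

$$
\sum_{\ell\in J}\bar q_\ell\ge n-\sum_{0\le k<n}(n-k)\,C\varepsilon e^{\theta k}\ge n-C .
$$

Add these inequalities along a maximizing path. ∎

*Proof of the upper bound.* Call the intervals of the maximizing path *blocks*. Call an interval *crossing* if it is contained in no block.

Increase the weight $1/\theta_J$ of every non-block slightly. By uniqueness, the longest path is unchanged. Applying (10) to the new weights gives $K>0$ with $\sum_\ell K_\ell=\Gamma$, for which (7) is an equality on blocks and is strict on all other intervals.

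Put $u_J=1_J/K(J)$ and $\sigma_J=u_J\cdot d$, and abbreviate $\{\ell\}$ by $\ell$. We apply Lemma 2 with unit weights and

$$
\mathcal G=\{u_\ell\}_{\ell\le L}\ \cup\ \{(1+\delta)u_J\}_{J\text{ crossing}}\ \cup\ \{-2^{-j}\delta\,1_{(0,j]}\}_{j\le L},
$$

where $\delta>0$ is small. Note that $V\ge\max_gg\cdot d\ge0$.

We first study the Markov chain $d\in\mathbb Z^L$ that always takes the greedy action and ignores the buffer constraints. The aim is a stationary tail bound $\Pr\{V\ge T\}=O(e^{-T})$, with no loss in the exponent. The parameter $\beta$ is chosen last.

*Step 1: $\Phi<1$ on $\operatorname{conv}\mathcal G\setminus\mathcal U$, where $\mathcal U=\{0\}\cup\{u_I:I\text{ a block}\}$.*

On $\mathcal U$ we have $\Phi=1$. Take $f$ in $S=\{f\ge0:f\cdot K\le1\}$. By (9),

$$
f=\sum_J\lambda_Ju_J,\qquad Y_f=\sum_J\lambda_JY_{u_J},
$$

where $\lambda_J=c_JK(J)$. We include the term $u_\emptyset=0$, with $\lambda_\emptyset=1-f\cdot K$, so that the $\lambda_J$ sum to $1$.

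The bounded random variables $Y_{u_J}$ are pairwise distinct. Indeed, since all $x_\ell$ and $y_\ell$ are finite, $Z_{(i,j]}$ depends nontrivially on exactly the independent inputs $i$ and $j$. Strong convexity of the exponential on bounded sets gives

$$
\Phi(f)\le\sum_J\lambda_J\Phi(u_J)-c\sum_{J\ne J'}\lambda_J\lambda_{J'} .
$$

The last sum is at least $1-\max_J\lambda_J$. By (8), $\Phi(u_J)<1$ whenever $u_J\notin\mathcal U$. Hence

$$
\Phi(f)\le1-c\operatorname{dist}(f,\mathcal U)\qquad(f\in S). \tag{11}
$$

Now let $f$ be a convex combination of $\mathcal G$ with total weight $\lambda$ on the second and third families. Setting $\delta=0$ in this combination gives a point $f'\in S$ with $|f-f'|\le C\delta\lambda$.

For a block $I$, let $\psi_I(g)=\sum_{\ell\in I}K_\ell g_\ell$. This functional equals $1$ at $u_I$, is at most $1$ at each $u_\ell$, and is at most $1-c$ at $0$ and at every crossing $u_J$. Thus $|f'-u_I|\ge c\lambda$.

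If $f'$ lies in a small fixed ball about $0$, then $f\in\mathcal O$ for small $\delta$. Otherwise $\operatorname{dist}(f',\mathcal U)\ge c\lambda$, so for small $\delta$, (11) and the Lipschitz property give $\Phi(f)\le1-c\operatorname{dist}(f',\mathcal U)$. This distance vanishes only if $\lambda=0$ and $f=f'\in\mathcal U$. Step 1 follows, and we fix such a $\delta$.

*Step 2: there is $c_1>0$, independent of $\beta$, such that for every block $I=(i,j]$ and every $d$,*

$$
\big[\,p_j>0\text{ and }(i=0\text{ or }p_i<0)\,\big]\quad\text{or}\quad V(d)\ge(1+c_1)\sigma_I-A. \tag{12}
$$

Here $p$ is computed from $f=\nabla V(d)$. Since $V\ge0$, we may assume that $\sigma_I$ is large.

Fix $\zeta>0$ small compared with $\delta$. The number $\sigma_I$ is a weighted mean of the $\sigma_\ell$ with $\ell\in I$. If one of them is below $(1-\zeta)\sigma_I$, another exceeds $(1+c\zeta)\sigma_I$, and (12) holds. So assume that all are at least $(1-\zeta)\sigma_I$.

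Suppose $p_j\le0$. Then $\sum_ge^{\beta g\cdot d}(g_j-g_{j+1})\le0$, and the vector $u_j$ contributes $e^{\beta\sigma_j}/K_j$ to this sum. So some $g$ with $g_j<g_{j+1}$ satisfies $g\cdot d\ge\sigma_j-A>0$. There are two cases.

- The vector $g$ is $u_J$ or $(1+\delta)u_J$ for an interval $J$ starting at $j+1$. Then $(1+\delta)\sigma_J\ge\sigma_j-A$. The interval $J\cup\{j\}$ is crossing, so $V\ge(1+\delta)\sigma_{J\cup\{j\}}\ge(1+c\delta)\sigma_j-A$.
- The vector $g$ is $-2^{-j}\delta1_{(0,j]}$. Since $d_j>0$, we must have $j\ge2$. The vector $-2^{1-j}\delta1_{(0,j-1]}$ then gives $V\ge2(\sigma_j-A)$.

Both cases imply (12).

Suppose instead that $i\ge1$ and $p_i\ge0$. Then some $g$ with $g_i>g_{i+1}$ satisfies $g\cdot d\ge\sigma_{i+1}-A$. This $g$ belongs to an interval $J$ ending at $i$, and the first case applies to $J\cup\{i+1\}$.

*Step 3: the tail of each block.*

Fix $\gamma\in(1/(1+c_1),1)$. By Step 1 and Lemma 1(b), $\Phi(\gamma f)\le1-c$ on $\operatorname{conv}\mathcal G\cap\{|f|\ge c_0\}$. For small $\beta$, (4) shows that $e^{\gamma V}$ contracts in conditional mean outside $\mathcal B$. The time averages of the laws of the chain are therefore tight. Any limit is a stationary law with $\mathbb Ee^{\gamma V}<\infty$, and we work under this law.

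For a block $I$, $\sigma_I$ takes values in $\theta_I\mathbb Z$. Fix $s$ in this lattice and consider $\min(e^{\sigma_I},e^s)$.

Under the first alternative in (12), $\sigma_I$ increases by $\theta_IZ_I$. By (8) and concavity, the drift of our function is then nonpositive, and it is at most $-ce^s$ when $\sigma_I=s$. Under the second alternative, both the drift and $e^{\sigma_I}$ are at most $Ae^{\gamma V}$. In all cases the drift is at most

$$
-ce^s1\{\sigma_I=s\}+Ae^{\gamma V}.
$$

Its stationary mean is zero, so

$$
\Pr\{\sigma_I=s\}\le Ae^{-s}\qquad(s\in\theta_I\mathbb Z). \tag{13}
$$

*Step 4: the tail of $V$.*

Let $\mathcal R_I=\{d:|\nabla V(d)-u_I|<\zeta'\}$, where $\zeta'$ is small and independent of $\beta$. On $\mathcal G$, the functional $\psi_I$ equals $1$ at the $u_\ell$ with $\ell\in I$ and is at most $1-c$ elsewhere. On $\mathcal R_I$, the other vectors therefore carry total weight at most $C\zeta'$ in $\nabla V$. So each $u_\ell$ with $\ell\in I$ carries weight at least $c$. That weight is $e^{\beta(\sigma_\ell-V)}$, which gives $V\le\sigma_I+A$ on $\mathcal R_I$.

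Outside $\mathcal E=\mathcal B\cup\bigcup_I\mathcal R_I$, the gradient lies in a compact subset of $\{\Phi<1\}$ that does not depend on $\beta$. On this subset, $\Phi(\gamma'f)\le1-c$ for some $\gamma'\in(1,2)$. Fix $\beta$ so small that both $e^{\gamma V}$ and $e^{\gamma'V}$ contract outside $\mathcal E$. Then so does

$$
W=\min\{e^{\gamma(V-T)},e^{\gamma'(V-T)}\}.
$$

On $\mathcal E$, $W$ grows by at most a constant factor in one step. Since $W$ is integrable, stationarity gives $\mathbb EW\le C\,\mathbb E[W;\mathcal E]$. By (13), for $T\ge0$,

$$
\Pr\{V\ge T\}\le\mathbb EW\le Ae^{-\gamma'T}+A\sum_I\sum_{s\in\theta_I\mathbb Z}e^{-s}\min\{e^{\gamma(s-T)},e^{\gamma'(s-T)}\}\le Ae^{-T}. \tag{14}
$$

The last inequality uses $\gamma<1<\gamma'$.

*Step 5: the scheduler.*

Let $N_\ell=\lceil TK_\ell\rceil$. The scheduler draws $d$ from the stationary law, steers the buffers to $q=(N-d)^+$, and then advances $d$ using the actual arrivals and channels.

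If $N-d\ge0$ both before and after a step, the scheduler executes the greedy action, which is feasible and free. Otherwise it passes any arrival over all hops, pauses the chain, and steers $q$ to the new value of $(N-d)^+$.

Steering uses two moves, each of bounded mean duration.

- To add a packet to buffer $\ell$, idle until an arrival and pass it over hops $1,\dots,\ell-1$.
- To remove a packet from buffer $\ell$, pass arrivals over all hops until a slot has none. Then transmit on hops $\ell,\dots,L$.

Each pause needs at most $L$ moves. A pause occurs only if $V>T$ at one end of the step, and the chain makes at most $n$ steps in $n$ slots. By (14), $\langle\nu\rangle=O(e^{-T})$.

During a step and its pause, $\sum_\ell q_\ell\le\sum_\ell N_\ell+|d|_1+C$. Since $\mathbb E|d|_1$ is finite and independent of $T$, we get $\bar q_\ell\le N_\ell+O(1)$ by the same bound for each buffer. The initial steering does not affect these averages. Taking $T=\ln(1/\varepsilon)+O(1)$ completes the proof. ∎

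### D. Hop-by-Hop Scheduling and the Order of the Hops

Call a scheduler *hop-by-hop* if each hop uses a stationary, independently randomized rule that depends only on $h_\ell[t]$ and $q_\ell[t-1]+v_{\ell-1}[t]$. The optimal staircase of [2] can be chosen in this form. We evaluate such schedulers in equilibrium.

**Corollary 6.** *In the basic model, the least total backlog of hop-by-hop scheduling at excess power $\varepsilon$ is $(\sum_\ell1/x_\ell)\ln(1/\varepsilon)+O(1)$. For identical hops with finite $x$ and $y$, the optimum over all schedulers is*

$$
\alpha D^*(\varepsilon)=\left(\frac1x+\frac{L-1}{x+y}\right)\ln\frac1\varepsilon+O(1).
$$

*Proof.* Consider one hop with Bernoulli input and stationary queue law $\pi$. Let $s_i$ be its transmission probability when it holds $i$ packets after the arrival. Local balance reads $\alpha\pi_i(1-s_{i+1})=(1-\alpha)\pi_{i+1}s_{i+1}$. Hence

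$$
\Pr\{v[t]=1,\ q[t]=i\}=(\alpha\pi_i+(1-\alpha)\pi_{i+1})s_{i+1}=\alpha\pi_i .
$$

By induction, $q[t]$ is independent of the outputs up to time $t$, and the outputs are i.i.d. Bernoulli$(\alpha)$. So every hop behaves as an isolated link with excess power at most $\varepsilon$. The lower bound of Theorem 5 for $L=1$, whose proof is unchanged in equilibrium, applies to each hop.

To attain it, let a hop that holds a packet use all states better than the marginal one. Let it also use the marginal state when it holds more than $H$ packets. Then $\pi_{i+1}/\pi_i$ equals $e^{x_\ell}$ for $i<H$ and $e^{-y_\ell}$ afterwards. The backlog is at most $H+O(1)$, and nonfree actions have probability at most $\pi_0\le e^{-x_\ell H}$. If $x_\ell=\infty$, take $H=0$, and all actions are free.

For identical hops, the path through every hop is the unique maximizer in (1), so Theorem 5 applies. ∎

The hop-by-hop coefficient does not depend on the order of the hops, which recalls Weber's interchangeability theorem [11]. The optimal coefficient does depend on it. In the reduction below, small items are hidden in the gaps between large ones, an idea also used in [12].

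**Theorem 7.** *Consider the basic model.*

*(a) If every hop has two states, then $\Gamma$ is minimized by placing first the hops with $\eta_{\ell,1}<\alpha$. The minimum is $\max_\ell1/x_\ell$.*

*(b) For three-state hops with rational probabilities written in binary, finding an order that minimizes $\Gamma$ is NP-hard, even if $\alpha=1/2$.*

*Proof.* (a) Every order has $\Gamma\ge\max_\ell1/x_\ell$. Hops with $\eta_{\ell,1}<\alpha$ have $y_\ell=\infty$, and the others have $x_\ell=\infty$. In the stated order, every edge that does not leave vertex $0$ has weight zero.

(b) It is strongly NP-hard to decide whether positive integers $w_j\le B$ with sum $nB$ can be split into $n$ groups of sum $B$, since this includes 3-Partition [13]. Put $\delta=1/(4nB^2)$. Create $n$ *frame* hops with $(x,y)=(1,\delta^2)$. For each $j$, create an *item* hop with

$$
x=\frac1{\delta w_j},\qquad y=\frac{\delta B}{1-\delta B}.
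$$

Every pair $x,y\in(0,\infty)$ is realized by a three-state channel, with $F^-=1/(1+e^x)$ and $F^+=1/(1+e^{-y})$.

Suppose a partition exists, and follow each group by one frame. Give item $j$ the value $K=\delta w_j$ and each frame the value $K=1-\delta B$. This satisfies (7). An edge into an item, or from an item into a frame, is covered by its last buffer alone. An edge into a frame from another frame or from $0$ has weight at most $1$, and it spans buffers of total value at least $1$. So $\Gamma\le n$.

Now take any order that is not of this form. Either some run of items before a frame has sum at least $B+1$, or some item follows the last frame. Take the path that visits every frame, the items of that run, and any items after the last frame. Its edges have the following weights:

- an edge into item $j$ weighs at least $\delta w_j-\delta^2w_j^2$;
- an edge from an item to a frame weighs $1-\delta B$;
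- any other edge into a frame weighs at least $1-\delta^2$.

Thus $\Gamma\ge n+\delta-n\delta^2-nB^2\delta^2\ge n+\delta/2$.

Finally, round the probabilities so that each $x$ and $y$ has relative error at most $\delta/(10n)$. This takes a number of bits polynomial in $n$ and $B$. The two bounds become $n+\delta/5$ and $n+3\delta/10$. An optimal order therefore exhibits a partition whenever one exists. ∎

## V. Numerical Results

The values in this section are computed from the formulas above.

First take $L=10$ copies of the three-state channel of [2], which has state probabilities $(1/4,1/2,1/4)$. The table gives the coefficient of $\ln(1/\varepsilon)$ in the total backlog.

| $\alpha$ | $x$ | Hop-by-hop | Optimal | Ratio |
|---|---|---|---|---|
| 0.3 | $\ln(9/7)$ | 39.79 | 8.08 | 4.93 |
| 0.4 | $\ln2$ | 14.43 | 5.54 | 2.60 |
| 0.5 | $\ln3$ | 9.10 | 5.01 | 1.82 |

Here $x+y=\ln9$ for every $\alpha\in(1/4,3/4)$. Under optimal scheduling, only the term of the first hop depends on the load.

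Next take $\alpha=1/2$ and two different hops, with state probabilities $(0.4,0.2,0.4)$ and $(0.1,0.8,0.1)$. In this order, $\Gamma=2.85$. In the reverse order, the unique longest path is the single edge from $0$ to $2$, and $\Gamma=1/\ln1.5=2.47$. This is the coefficient of the $(0.4,0.2,0.4)$ link alone. By Theorem 5, placing the other hop before it adds only a bounded delay, although that hop needs unbounded delay on its own.

## VI. Conclusions

We determined the leading constant of the delay–power tradeoff for a fixed chain of finite-state fading links, for all but finitely many arrival rates. The constant is the length of a longest path, and comparisons between adjacent buffers suffice to approach it. It can be much smaller than the sum of the single-link constants, because a hop can use its marginal state to refill the next buffer before that buffer runs empty.

Our results do not cover the arrival rates that equal a partial sum of the fading probabilities. The bounded error term is proved only for a unique longest path and finite $x_\ell$ and $y_\ell$. The size of the second-order term in the remaining cases is open.
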